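# Local Bayesian Optimization Beats Almost Every Local Minimum for Non-RBF Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2023) observed that one run of local Bayesian optimization on a high-dimensional Gaussian process sample path is as good as an enormous grid search. We ask how that run ranks among the *other local minima* of the same path. Among isotropic kernels valid in every dimension, under mild regularity conditions, the RBF kernel of their experiment is the sole exception to a general rule. With the RBF kernel, GIBO approaches the value of a typical local minimum. With every other kernel, $O(d)$ noisy or noiseless evaluations beat all but an exponentially small fraction of the local minima. For Matérn-5/2, a typical local minimum has value $-2\sqrt{d/3}$. GIBO approaches $-3\sqrt{d/3}$ or better, a level attained by a fraction $e^{-d/4+o(d)}$ of the minima. Under gradient flow, exponentially rare minima attract almost all of space.

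## 1 Introduction

Local Bayesian optimization (BO) is an effective approach to high-dimensional black-box problems [2, 3, 4]. Wu, Kim, Garnett and Gardner [1] proved that one such method, GIBO [2], finds stationary points at a polynomial rate. They also measured the quality of its solutions on Gaussian process (GP) sample paths with the RBF kernel. In dimension 50 the median value was $-12.9$, which a grid search needs at least $10^{36}$ points to match in expectation.

They left open whether this success is due to an easy landscape or to an algorithmic bias towards good stationary points. A comparison with grid points cannot separate the two explanations, but a comparison with local minima can. We therefore ask:

**Q1** What fraction of the local minima of a sample path are at least as good as the solution found by local BO?

**Q2** Is the RBF kernel representative in this respect?

We call the fraction in Q1 the *rank* of the solution. The table gives the answers. Depth means $-f/\sqrt d$. We let $d\to\infty$ first and then let the number of iterations grow. Exponential ranks are given to leading order in the exponent.

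| Kernel | Depth of a typical minimum | Depth reached by GIBO | Rank |
|---|---|---|---|
| RBF | $2$ | $2$ | tends to 1 at each fixed iteration |
| Matérn-5/2 | $2/\sqrt3$ | in $[3/\sqrt3,\,4/\sqrt3]$ | between $e^{-d}$ and $e^{-d/4}$ |
| Matérn, $\nu\downarrow2$ | $0$ | at least $1/\sqrt2$ | at most $e^{-d/4}$ |
| Any non-RBF kernel | $2\gamma$ (see §3) | strictly above $2\gamma$ | at most $e^{-Id}$, with $I>0$ |

Our contributions are the following.

1. We prove that the rank of GIBO becomes exponentially small after a dimension-free number of iterations if and only if the kernel is not RBF (Theorem 1).
2. We obtain the explicit exponent $1/4$ for Matérn kernels with $2<\nu\le5/2$ (Corollary 1).
3. We show that any fixed noise level costs only a dimension-free factor in the batch size (Theorem 2).
4. We prove the same upper bound on the rank of the local minimum to which gradient flow converges (Theorem 3).

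## 2 Background and Related Work

**Local Bayesian optimization.** GIBO learns the gradient at the current iterate from a batch of function values and steps along its posterior mean. The convergence analysis of [1], continued in [5], does not compare the solution with other local minima.

**Counting local minima.** Fyodorov [6] and Bray and Dean [7] counted the critical points of isotropic fields using random matrices. We use the exact height distribution of Cheng and Schwartzman [8]. Such counts give every minimum the same weight, whatever the size of its basin.

**Descent on random landscapes.** Chouza et al. [9] analyzed one gradient step on a GP sample path. Benning and Döring [10] proved that any fixed number of steps has a deterministic limit as $d\to\infty$. We need the long-time behavior of that limit.

Our limit equations are a discrete-time form of the mean-field equations of Cugliandolo and Kurchan [11] and Cugliandolo and Le Doussal [12]. Ben Arous, Dembo and Guionnet [13] proved the spherical version. Our derivation uses Gaussian conditioning, as in [10, 14].

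**Existing bounds on the value reached.** The closest rigorous result we know is that of Sellke [15] for spherical spin glasses. For pure models, the analogue of the RBF kernel, he showed that low-temperature Langevin dynamics reaches the threshold predicted in [11]. For mixed models, the analogue of all other kernels, his guarantee is the value of the *worst* approximate local optimum. It also relies on injected noise. We show that plain gradient descent strictly beats the *typical* local minimum.

Our upper bound $A$ on the depth is the Euclidean analogue of the algorithmic threshold of Subag [16] and Huang and Sellke [17]. Folena and Zamponi [18] found numerically that gradient flow in mixed models stops short of the level at which minima begin to outnumber saddles. That level is deeper than the typical minimum, so their findings are consistent with ours.

## 3 How Good Is a Typical Local Minimum?

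Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. By Schoenberg's theorem, the continuous stationary isotropic kernels valid in every dimension are the mixtures of RBF kernels. For a probability measure $\Lambda$ on $(0,\infty)$ that does not depend on $d$, put

$$\kappa_j(q)=\int\lambda^je^{-\lambda q}\,\Lambda(d\lambda),\qquad k_j(x,y)=\kappa_j\big(\tfrac12|x-y|^2\big),\qquad m_j=\kappa_j(0).$$

**Assumption 1.** The kernel is $k=k_0$, we have $\int\lambda^{2+\alpha}\,d\Lambda<\infty$ for some $\alpha\in(0,1]$, and

$$A:=\int_0^\infty\sqrt{\kappa_2(q)}\,dq<\infty .$$

This assumption is in force throughout. It covers rational quadratic kernels, Matérn kernels with $\nu>2$, and finite mixtures of RBF kernels. The kernel is RBF when $\Lambda$ is a point mass. Define

$$\gamma=m_1/\sqrt{m_2}.$$

Then $\gamma\le1$, with equality exactly for RBF kernels.

**Definition 1 (Rank).** Let $F_d(y)$ be the expected number of local minima in $[0,1]^d$ with value at most $y$, divided by the expected number of all local minima there. The *rank* of a point $x$ is $F_d(f(x))$.

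The field has a spectral density, so it is ergodic. Hence $F_d(y)$ is almost surely the limiting fraction of such minima in a large cube. The reciprocal of the rank is the expected number of uniformly drawn local minima needed to match $x$.

The following lemma is a consequence of known counting formulas. All proofs are in the appendices.

**Lemma 1.** As $d\to\infty$, $F_d(-u\sqrt d)$ tends to $1$ if $u<2\gamma$ and to $0$ if $u>2\gamma$. If $\gamma<1$ and $2\gamma\le u\le\gamma+1/\gamma$, then

$$\frac1d\log F_d(-u\sqrt d)\to-\frac{(u-2\gamma)^2}{2(1-\gamma^2)}.$$

Thus a typical local minimum has depth $2\gamma$. For Matérn kernels $\gamma^2=(\nu-2)/(\nu-1)$, so this depth vanishes as $\nu\downarrow2$.

## 4 The Algorithm and Its High-Dimensional Limit

GIBO starts at $\tilde X_0=0$. At iteration $t$ it chooses $b$ inputs to minimize the trace of the posterior covariance of $\nabla f(\tilde X_t)$. The infimum need not be attained, so we allow any measurable choice within $1$ of it. The algorithm observes $f$ at these inputs with independent $\mathcal N(0,\sigma^2)$ noise, adds the results to the data $\mathcal D_t$, and sets

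$$\tilde X_{t+1}=\tilde X_t-\frac{\eta}{\sqrt d}\nabla\mu_{\mathcal D_t}(\tilde X_t),$$

where $\mu_{\mathcal D_t}$ is the posterior mean. The factor $1/\sqrt d$ matches the size of the Hessian.

We compare GIBO with exact gradient descent, given by $X_0=0$ and $X_{t+1}=X_t-\eta\nabla f(X_t)/\sqrt d$.

**Lemma 2 (Limit dynamics).** Fix $\eta>0$. There are deterministic vectors $x_t,z_t,g_t\in\ell^2$ and numbers $r_{ts}$, $0\le s<t$, such that the $z_t$ are linearly independent and

$$\langle z_t,z_s\rangle=k_1(x_t,x_s),\qquad x_t=-\sum_{s<t}r_{ts}z_s,\tag{1}$$

$$g_t=z_t+\sum_{s<t}r_{ts}k_2(x_t,x_s)(x_t-x_s),\qquad x_{t+1}=x_t-\eta g_t.\tag{2}$$

Define

$$v_t=\sum_{s<t}r_{ts}k_1(x_t,x_s),\qquad c_t=\sum_{s<t}r_{ts}k_2(x_t,x_s).$$

Then $r_{t+1,t}=\eta$ and, for $i<t$,

$$r_{t+1,i}=(1-\eta c_t)r_{ti}+\eta\sum_{i<s<t}r_{ts}k_2(x_t,x_s)r_{si}.\tag{3}$$

For each fixed $t$, $|X_t|\to|x_t|$ and $f(X_t)/\sqrt d\to-v_t$ in probability as $d\to\infty$.

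Here $v_t$ is the depth and $g_t$ is the normalized gradient. The number $c_t$ plays the role of the mean curvature.

## 5 Rank Results

**Notation.** Put

$$\ell=\frac{m_2}{m_1},\qquad L=2\sqrt{m_2}+\ell A,\qquad\theta(\rho)=\frac{\kappa_1(\rho^2/2)}{\kappa_2(\rho^2/2)}.$$

The function $\theta$ is constant for RBF kernels and strictly increasing otherwise (Lemma 6).

**Definition 2 (Gap and exponent).** For a Matérn kernel with $2<\nu\le5/2$, let $\Gamma=1/\sqrt{2(\nu-1)}$. For every other kernel, let

$$\Gamma=\frac{\gamma^2}{20A}\Big(1-\frac{\theta(0)}{\theta(\delta)}\Big),\qquad\text{where }\delta=\frac{\sqrt{m_1}}{2\ell A}.$$

Thus $\Gamma>0$ exactly when the kernel is not RBF. In that case set

$$I=\frac{\min\{\Gamma,\ 1/\gamma-\gamma\}^2}{2(1-\gamma^2)}>0 .$$

### 5.1 Rank in the Noiseless Setting

We first show that the weights $r_{ts}$ are nonnegative and that the limit dynamics descend.

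**Lemma 3.** If $0<\eta\le1/L$, then $0\le r_{ts}\le\eta$, $v_t\le A$ and $c_t\le\ell A$. Moreover,

$$v_{t+1}\ge v_t+\tfrac\eta2|g_t|^2,\qquad|g_{t+1}|\ge(1-\eta L)|g_t|.$$

If the iterates slowed down while the curvature stayed well below $2\sqrt{m_2}$, recursion (3) would make the weights grow exponentially. Lemma 3 forbids this growth, which gives the next lemma. It is a rigorous form of one half of the marginal stability condition of [11].

**Lemma 4.** For every $\varepsilon>0$ there is $S=S(k,\varepsilon)$ such that, for every $\eta\in(0,1/L]$, some $t\le S/\eta$ satisfies $|g_t|\le\varepsilon$ and $c_t\ge2\sqrt{m_2}-\varepsilon$.

The source of the bias is now visible. By the definition of $\theta$,

$$v_t=\theta(0)\,c_t+\sum_{s<t}r_{ts}k_2(x_t,x_s)\big[\theta(|x_t-x_s|)-\theta(0)\big].\tag{4}$$

At curvature $2\sqrt{m_2}$ the first term equals $2\gamma$, the depth of a typical minimum. The second term is nonnegative.

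To bound the second term away from zero, note that $|z_t|=\sqrt{m_1}$ at all times. For the gradient to be small, the sum in (2) must cancel $z_t$. This forces weight onto past iterates at a definite distance from $x_t$. Unless $\theta$ is constant, those iterates contribute more depth per unit of curvature than nearby ones.

**Lemma 5.** For every $\varepsilon>0$ there is $S=S(k,\varepsilon)$ such that $v_T\ge2\gamma+\Gamma-\varepsilon$ whenever $0<\eta\le1/L$ and $\eta T\ge S$.

**Theorem 1.** Run GIBO with $\sigma=0$, $b=d+1$ and a fixed $\eta\in(0,1/L]$. For each fixed $T$, $f(\tilde X_T)/\sqrt d\to-v_T$ in probability as $d\to\infty$. The sequence $v_T$ increases strictly to a limit satisfying

$$2\gamma+\Gamma\le v_\infty\le A.$$

1. If the kernel is RBF, then $v_\infty=2\gamma=2$, and for every fixed $T$ the rank of $\tilde X_T$ tends to $1$ in probability.
2. Otherwise, for every $\varepsilon>0$ there is $S=S(k,\varepsilon)$ such that, for every fixed $T\ge S/\eta$,
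$$\mathbb P\big(\operatorname{rank}(\tilde X_T)\le e^{-(I-\varepsilon)d}\big)\to1 .$$

Part 1 is the counterpart of the pure-model threshold in [11, 15]. Part 2 is our main result.

**Corollary 1.** For a Matérn kernel with $2<\nu\le5/2$, we have $I=1/4$ and

$$v_\infty\ge2\sqrt{\frac{\nu-2}{\nu-1}}+\frac1{\sqrt{2(\nu-1)}}.$$

For $\nu=5/2$, the typical depth is $2/\sqrt3$ and $3/\sqrt3\le v_\infty\le4/\sqrt3$. For $T$ as in part 2 of Theorem 1, the rank then lies in $[e^{-d},e^{-(1/4-\varepsilon)d}]$ with probability tending to one.

For Matérn-5/2, GIBO therefore goes at least 50% deeper than a typical local minimum. As $\nu\downarrow2$, the ratio of the two depths tends to infinity.

### 5.2 Rank in the Noisy Setting

The bias develops within a dimension-free number of iterations. It is therefore enough to estimate each gradient to within a small constant multiple of $\sqrt d$.

**Theorem 2.** Fix $\sigma>0$, $\eta\in(0,1/L]$, $T$ and $\varepsilon>0$. There is an integer $m$, independent of $d$, such that GIBO with $b=2md$ satisfies

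$$\mathbb P\big(|f(\tilde X_T)/\sqrt d+v_T|\le\varepsilon\big)\to1.$$

Consequently, for every non-RBF kernel and every $\varepsilon>0$, $O(d)$ noisy evaluations achieve rank at most $e^{-(I-\varepsilon)d}$ with probability tending to one.

## 6 What Happens at Convergence?

The iterate $\tilde X_T$ is not itself a local minimum. However, the time $S$ in Lemma 5 does not depend on the step size, and gradient flow can only improve after that time. This lets us rank the actual limit of the flow.

**Theorem 3.** In every dimension, the gradient flow of $f$ from the origin converges almost surely to a local minimum $Y_\infty$. For every $\varepsilon>0$, as $d\to\infty$,

$$\mathbb P\big(f(Y_\infty)\le-(2\gamma+\Gamma-\varepsilon)\sqrt d\big)\to1.$$

For every non-RBF kernel and every $\varepsilon>0$, the basins of the local minima of rank at most $e^{-(I-\varepsilon)d}$ cover a fraction $1-o(1)$ of $\mathbb R^d$.

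For Matérn-5/2, almost all starting points thus flow into the best $e^{-d/4+o(d)}$ fraction of the local minima.

## 7 Discussion and Open Questions

Each explanation proposed in [1] applies to some kernels. For the RBF kernel, the landscape accounts for the leading-order value reached in a dimension-free number of steps. For every other kernel in our class there is an exponential bias towards good minima. The bias is already present in plain gradient descent and needs no help from the surrogate.

We have not determined $v_\infty$ for any non-RBF kernel. For the RBF kernel, we have not determined the rank of $Y_\infty$, which depends on time scales that grow with $d$ and on lower-order terms in the depth. Finally, our rank bounds are asymptotic and give no guarantee at a particular dimension such as $d=50$.

## Appendix A: Technical Lemmas

The spectral measure of $f$ is the law of $\omega=\sqrt\lambda\,\xi$, where $\lambda\sim\Lambda$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ are independent. It has a positive density. Hence values and gradients at distinct points have a nonsingular joint covariance. For the same reason, $k_1$ is strictly positive definite. Differentiating the kernel gives

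$$\operatorname{Cov}(f(x),\nabla f(y))=k_1(x,y)(x-y),$$

$$\operatorname{Cov}(\nabla f(x),\nabla f(y))=k_1(x,y)\,\mathrm{Id}-k_2(x,y)(x-y)(x-y)^\top.\tag{5}$$

**Lemma 6.** The function $\log\kappa_1$ is convex, and $k_2\le\ell k_1$. The function $\theta$ is constant for RBF kernels and strictly increasing otherwise. Also $A\ge2$ and $L\ge4\sqrt{m_2}$, and $A=2$ for RBF kernels.

*Proof.* Consider the probability measure proportional to $\lambda e^{-\lambda q}\Lambda(d\lambda)$. Its mean is $-(\log\kappa_1)'=\kappa_2/\kappa_1$, and its variance is $(\log\kappa_1)''$ for $q>0$. This proves the claims about $\kappa_1$, $k_2$ and $\theta$.

Jensen's inequality gives $\sqrt{\kappa_2(q)}\ge\int\lambda e^{-\lambda q/2}\,d\Lambda$, with equality for a point mass. Integrating over $q$ gives the claims about $A$. Finally, $\ell=\sqrt{m_2}/\gamma\ge\sqrt{m_2}$, so $L\ge4\sqrt{m_2}$. ∎

**Lemma 7.** The paths of $f$ are $C^2$. For every $R$ there is $C=C(k,R)$ such that, with probability tending to one as $d\to\infty$, both $|\nabla f|$ and $\|\nabla^2f\|$ are at most $C\sqrt d$ on the ball $B_R$.

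*Proof.* For unit vectors $w$, the mean-square derivative $H(x,w)=\partial_w^2f(x)$ has variance $3m_2$. Using $|e^{ia}-1|^2\le4|a|^{2\alpha}$,

$$\mathbb E\big(H(x,w)-H(x',w')\big)^2=\mathbb E\big|\langle w,\omega\rangle^2e^{i\langle\omega,x\rangle}-\langle w',\omega\rangle^2e^{i\langle\omega,x'\rangle}\big|^2\le C_k\big(|w-w'|^2+|x-x'|^{2\alpha}\big),$$

where $C_k$ does not depend on $d$. Kolmogorov's criterion gives $C^2$ paths.

In the canonical metric, $B_R\times S^{d-1}$ has entropy at most $C'd\log(C'/\epsilon)$ at scale $\epsilon$. Dudley's bound and the Borell–TIS inequality give the Hessian bound. The gradient bound follows because $|\nabla f(0)|^2/d\to m_1$ in probability. ∎

**Lemma 8.** For fixed $d$, the gradient flow from the origin converges almost surely to a local minimum.

*Proof.* Constants in this proof may depend on $d$. Let $n=d+2$. With probability tending to one as $R\to\infty$, both $|f|$ and $\|\nabla^2f\|$ are at most $\log R$ on $B_{R+1}$. This follows from Borell–TIS and a union bound over unit cubes.

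Suppose this event holds and the flow leaves $B_R$. Before it leaves, $f$ decreases by at most $2\log R$. Cut the trajectory at its first visits to the radii $2n,4n,\dots$. Along one piece, starting at a point $y$, the decrease is at most $\epsilon=C\log R/R$.

This piece crosses each shell $2i-1\le|x-y|\le2i$ for $1\le i\le n$. The decrease along an arc is the integral of $|\nabla f|$ with respect to arc length. So the $i$th shell contains a point $y_i$ of the piece with $|\nabla f(y_i)|\le\epsilon$, and these points satisfy $|f(y_i)-f(y_1)|\le\epsilon$.

Let $\mathcal T\subset B_{R+1}^n$ be the set of tuples $(y_i')$ with pairwise distances in $[1/2,5n]$ such that, for all $i$,

$$|\nabla f(y'_i)|\le2\epsilon,\qquad|f(y'_i)-f(y'_1)|\le2\epsilon .$$

For large $R$, moving each $y_i$ by at most $\epsilon/\log R$ gives a tuple in $\mathcal T$. Hence $\operatorname{vol}\mathcal T\ge c(\epsilon/\log R)^{dn}$.

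The $dn+n-1$ Gaussian variables in the definition of $\mathcal T$ have a uniformly bounded joint density, by stationarity, compactness and nonsingularity. So $\mathbb E\operatorname{vol}\mathcal T\le CR^d\epsilon^{dn+n-1}$. By Markov's inequality, the flow leaves $B_R$ with probability at most $o(1)+CR^d\epsilon^{d+1}\log^{dn}R$, which tends to zero. The trajectory is therefore almost surely bounded.

A $C^1$ random field $\mathbb R^d\to\mathbb R^d$ with uniformly bounded one-point densities almost surely has no degenerate zero [20, Proposition 6.5]. Applied to $\nabla f$, this shows that all critical points are nondegenerate, so the bounded trajectory converges to one of them. By the stable manifold theorem, the points attracted to the countably many critical points that are not minima form a null set. By stationarity and Fubini's theorem, the origin almost surely lies outside that set. ∎

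**Proof of Lemma 1.** Let $M$ be the largest eigenvalue of a $(d+1)\times(d+1)$ GOE matrix with off-diagonal variance $1$. Let $Y$ have the law of $M$ reweighted by $e^{-M^2/4}/\mathbb Ee^{-M^2/4}$, and let $Y'\sim\mathcal N(0,1)$ be independent of $Y$. After completing the square, Proposition 3.9 of [8], applied to the maxima of $-f$, states that

$$F_d(-y)=\mathbb P\big(\gamma Y+\sqrt{1-\gamma^2}\,Y'\ge y\big).$$

Their parameter $\kappa$ is our $\gamma$, and the increment bound in Lemma 7 gives their smoothness hypothesis. The proposition assumes $\gamma<1$. The case $\gamma=1$ follows because the formula in their Corollary 3.6 covers it and is continuous in $\gamma$.

Since $M/\sqrt d\to2$ in probability, $\mathbb Ee^{-M^2/4}\ge e^{-d-o(d)}$. For each $\epsilon>0$, the large deviation principle of [19] gives $\mathbb P(M\le(2-\epsilon)\sqrt d)\le e^{-c_\epsilon d^2}$ for large $d$. On the event $M\ge(2+\epsilon)\sqrt d$, the reweighting factor is at most $e^{-\epsilon d+o(d)}$. Hence $Y/\sqrt d\to2$ in probability. This proves the first claim. Combined with the Gaussian tail of $Y'$, it also proves the lower bound in the second claim.

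For the upper bound, let $0\le s\le1$. For $y\ge2\sqrt d$ we have $s\sqrt d\,y-y^2/4\le2sd-d$. Splitting the expectation at $2\sqrt d$ gives $\mathbb Ee^{s\sqrt dY}\le e^{2sd+o(d)}$. For $0\le\tau\le1/\gamma$, Chernoff's bound then yields

$$\tfrac1d\log F_d(-u\sqrt d)\le-\tau(u-2\gamma)+\tfrac12\tau^2(1-\gamma^2)+o(1).$$

Take $\tau=(u-2\gamma)/(1-\gamma^2)$, which is at most $1/\gamma$ in the stated range. ∎

## Appendix B: Bounds on the Limit Dynamics

### B.1 Derivation of the limit

**Proof of Lemma 2.** Put $G_t=\nabla f(X_t)/\sqrt d$. Define random weights by $R_{t+1,t}=\eta$ and recursion (3), with $X$ and $R$ replacing $x$ and $r$ everywhere, including in $c_t$. Define

$$Z_t=G_t-\sum_{s<t}R_{ts}k_2(X_t,X_s)(X_t-X_s).$$

Substituting this into $X_{t+1}=X_t-\eta G_t$ shows inductively that $X_t=-\sum_{s<t}R_{ts}Z_s$ exactly. All limits below are in probability.

Assume that $z_0,\dots,z_{t-1}$ have been constructed, are linearly independent, and satisfy

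$$\langle Z_i,Z_j\rangle\to\langle z_i,z_j\rangle=k_1(x_i,x_j)\qquad(i,j<t).$$

This is vacuous for $t=0$. By continuity of the recursion, the weights $R_{si}$ with $s\le t$ and the Gram matrix of $X_0,\dots,X_t$ converge to their deterministic counterparts. The points $x_0,\dots,x_t$ are distinct because $r_{s+1,s}=\eta\ne0$.

Condition on $G_0,\dots,G_{t-1}$. Each iterate is determined by earlier gradients, so the usual Gaussian conditioning formulas apply with the iterates treated as fixed.

Let $U=\operatorname{span}(Z_0,\dots,Z_{t-1})$, and let $W_0,\dots,W_{t-1}\in U$ be the dual basis, so that $\langle W_s,Z_i\rangle=\mathbf 1_{s=i}$. With probability tending to one, this basis exists and is bounded by a constant. Put

$$P(x)=\sum_{s<t}\langle W_s,x-X_s\rangle\,k_1(x,X_s).$$

For $i\le t$ we have $\langle W_s,X_i\rangle=-R_{is}\mathbf 1_{s<i}$. Hence $P(X_t)\to-v_t$, and

$$\nabla P(X_i)=\sum_{s<t}k_1(X_i,X_s)W_s+G_i-Z_i\qquad(i\le t).\tag{6}$$

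For $i<t$ we also have $Z_i=\sum_{s<t}\langle Z_i,Z_s\rangle W_s$. The induction hypothesis therefore gives $|\nabla P(X_i)-G_i|\to0$.

The conditional mean of $f/\sqrt d$ has the same form as $P$, with coefficients $W'$ solving $\Sigma W'=(G_i)_{i<t}$. Here $\Sigma$ has the blocks (5). We have just shown that $|\Sigma(W-W')|\to0$.

The operator $\Sigma$ preserves $U^t$ and $(U^\perp)^t$. On $U^t$, in Gram–Schmidt coordinates, it converges to the covariance of gradients at distinct points of $\mathbb R^t$. On $(U^\perp)^t$ it equals $K\otimes\mathrm{Id}$, where $K=(k_1(X_i,X_j))_{i,j<t}$. Both that covariance and the limit of $K$ are nonsingular. So $\|\Sigma^{-1}\|$ stays bounded and $|W-W'|\to0$.

It follows that $f(X_t)/\sqrt d$ has conditional mean $-v_t+o(1)$. Its conditional variance is at most $1/d$, which proves convergence of the value.

Let $\beta=(k_1(X_t,X_s))_{s<t}$. The conditional mean of $G_t$ is $\nabla P(X_t)+o(1)$, so (6) with $i=t$ gives

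$$Z_t=\sum_{s<t}\beta_sW_s+N+o(1).$$

Here $N$ is conditionally a centered Gaussian vector with covariance at most $(m_1/d)\,\mathrm{Id}$. On $U^\perp$ its covariance equals $d^{-1}(m_1-\beta^\top K^{-1}\beta)\,\mathrm{Id}$. Thus the projection of $N$ onto $U$ tends to zero, and $|N|^2=m_1-\beta^\top K^{-1}\beta+o(1)$.

The Gram matrix of the $W_s$ is $K^{-1}+o(1)$. Hence $\langle Z_t,Z_i\rangle\to k_1(x_t,x_i)$ for $i<t$, and $|Z_t|^2\to m_1$. Since $k_1$ is strictly positive definite, we can choose $z_t$ with these inner products, linearly independent of its predecessors. Defining $g_t$ and $x_{t+1}$ by (2) completes the induction. ∎

### B.2 A bounded potential

Let $\mathcal Z$ be the set of finite linear combinations of the $z_t$. Let $\psi(x)=k_1(x,\cdot)$, viewed as an element of the reproducing kernel Hilbert space of $k_1$ on $\ell^2$. By (1), the map $\iota z_s=\psi(x_s)$ extends to a linear isometry on $\mathcal Z$. For $x\in\mathcal Z$ define

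$$p(x)=\langle\iota x,\psi(x)\rangle.$$

For $w\in\mathcal Z$, equations (1) and (2) give

$$p(x_t)=-v_t,\qquad\partial_wp(x_t)=\langle w,z_t\rangle+\sum_{s<t}r_{ts}k_2(x_t,x_s)\langle w,x_t-x_s\rangle=\langle w,g_t\rangle.\tag{7}$$

So the limit dynamics are gradient descent on $p$.

**Lemma 9.** For all $x\in\mathcal Z$, $|p(x)|\le A$.

*Proof.* Let $e_0,e_1,\dots$ be the Gram–Schmidt basis of $z_0,z_1,\dots$, and write $x=\sum_{j\le n}a_je_j$. Put $b_j=\langle\iota e_j,\psi(x)\rangle$ and $q_j=\sum_{i\ge j}a_i^2$. Then $p(x)=\sum_{j\le n}a_jb_j$.

Fix $j$. The points $x_0,\dots,x_j$ lie in $V=\operatorname{span}(e_0,\dots,e_{j-1})$. Let $y$ be the projection of $x$ onto $V$. Choose mutually orthogonal $w_1,\dots,w_N\in V^\perp$, each of squared length $q_j$.

The average $N^{-1}\sum_l\psi(y+w_l)$ has the same inner products with $\psi(x_0),\dots,\psi(x_j)$ as $\psi(x)$ has. Its squared norm tends to $\kappa_1(q_j)$ as $N\to\infty$. Bessel's inequality gives

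$$\sum_{i\le j}b_i^2\le\kappa_1(q_j).\tag{8}$$

Let $\varphi=\sqrt{\kappa_2}$, which is decreasing. Since $a_j^2=q_j-q_{j+1}$, we have $\sum_j\varphi(q_j)a_j^2\le A$. The weights $1/\varphi(q_j)$ are nonincreasing in $j$. Summation by parts and (8), with $q_{-1}=\infty$, give

$$\sum_{j\le n}\frac{b_j^2}{\varphi(q_j)}\le\sum_{j\le n}\frac{\kappa_1(q_j)-\kappa_1(q_{j-1})}{\varphi(q_j)}=\sum_{j\le n}\int_{q_j}^{q_{j-1}}\frac{\varphi(q)^2}{\varphi(q_j)}\,dq\le A.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 3.** Lemma 9 gives $v_t\le A$. Suppose the weights in all rows up to $t$ lie in $[0,\eta]$. Then $0\le c_t\le\ell v_t\le\ell A$, so $\eta c_t\le1$. Recursion (3) expresses $r_{t+1,i}$ as a combination of earlier weights whose coefficients are nonnegative and sum to at most $1$. By induction, all weights lie in $[0,\eta]$.

Put $w=x_{t+1}-x_t$ and $x=x_t+\tau w$, where $0\le\tau\le1$. Then $h=-\iota x$ is a nonnegative combination of the $\psi(x_s)$, and $h(x)=-p(x)\le A$. Integrating the inequality

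$$-\partial_w^2e^{-\lambda|x-y|^2/2}\le\lambda|w|^2e^{-\lambda|x-y|^2/2}$$

against $\lambda\,\Lambda(d\lambda)$ gives $-\partial_w^2k_1\le k_2|w|^2\le\ell k_1|w|^2$. Also $\|\partial_w\psi(x)\|=\sqrt{m_2}\,|w|$. Therefore

$$\frac{d^2}{d\tau^2}p(x)=2\langle\iota w,\partial_w\psi(x)\rangle-(\partial_w^2h)(x)\le L|w|^2.$$

Now use (7) and $w=-\eta g_t$. Integrating twice gives $v_{t+1}\ge v_t+\eta(1-\eta L/2)|g_t|^2$. Integrating once gives $\langle g_{t+1},g_t\rangle\ge(1-\eta L)|g_t|^2$. These imply the two stated inequalities. ∎

### B.3 Curvature

**Proof of Lemma 4.** We may assume $\varepsilon<\sqrt{m_2}$. Put $c=2\sqrt{m_2}-\varepsilon$ and $a=\sqrt{m_2}-\varepsilon/4$.

*Slow windows with low curvature are short.* Suppose that $c_t\le c$ and $k_2(x_t,x_s)\ge a^2$ for all $s,t\in[i,i+n]$. Let $\xi$ have the semicircle law on $[-2,2]$, and put $u_j=\mathbb E(1-\eta c+\eta a\xi)^j$. These moments count weighted Motzkin paths. They satisfy $u_0=1$ and

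$$u_{j+1}=(1-\eta c)u_j+\eta^2a^2\sum_{l=0}^{j-1}u_lu_{j-1-l}.$$

Comparison with (3), by induction on $t-s$, gives $r_{ts}\ge\eta u_{t-s-1}$ for $i\le s<t\le i+n+1$.

By Lemma 6, $\eta(c+2a)\le1$, so $1-\eta c+\eta a\xi\ge0$. Since $2a-c=\varepsilon/2$, the probability $\pi=\mathbb P(a\xi-c\ge\varepsilon/4)$ is positive. Lemma 3 now gives

$$1\ge r_{i+n+1,i}/\eta\ge u_n\ge\pi(1+\eta\varepsilon/4)^n\ge\pi n\eta\varepsilon/4.$$

Thus $n\eta\le\tau$, where $\tau=4/(\pi\varepsilon)$.

*A longer slow window exists.* Let $n=\lfloor\tau/\eta\rfloor+1$ and $J=\lceil1/(\eta L)\rceil$. Then $\eta(n+J)\le\tau+3/L$. By Lemma 3,

$$v_{t+J}-v_t\ge\frac\eta2|g_t|^2\sum_{j<J}(1-\eta L)^{2j}\ge\frac{|g_t|^2}{6L}.$$

Among the first $M$ consecutive blocks of $n+J$ steps, some block starting at a time $i$ has $v_{i+n+J}-v_i\le A/M$. For all $s,t\in[i,i+n]$ we then have

$$|g_t|\le\sqrt{6LA/M},\qquad|x_t-x_s|\le(\tau+3/L)\sqrt{6LA/M}.$$

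Choose $M$, depending only on $k$ and $\varepsilon$, so that these bounds imply $|g_t|\le\varepsilon$ and $k_2(x_t,x_s)\ge a^2$. Since $n\eta>\tau$, the first step shows that $c_t>c$ for some $t$ in the window. Take $S=M(\tau+3/L)$. ∎

### B.4 The gap

**Proof of Lemma 5.** Apply Lemma 4 with a small accuracy $\epsilon$ to obtain a time $t$. Since $v$ is nondecreasing, it suffices to show that $v_t\ge2\gamma+\Gamma-O(\epsilon)$, with a constant depending only on $k$.

Write $r_s=r_{ts}$, $\rho_s=|x_t-x_s|$ and $k_{j,s}=k_j(x_t,x_s)$. Let $Q$ be the second term in (4). The first term is at least $2\gamma-\epsilon/\ell$, so we need $Q\ge\Gamma-O(\epsilon)$. Taking the inner product of (2) with the unit vector $w=z_t/\sqrt{m_1}$ gives

$$\sum_sr_sk_{2,s}\langle w,x_s-x_t\rangle\ge\sqrt{m_1}-\epsilon.\tag{9}$$

*Matérn kernels with $2<\nu\le5/2$.* By rescaling, take the lengthscale to be $1$. Put $u=\sqrt{2\nu}\,\rho$, and let $\mathsf K_a$ be the modified Bessel function of the second kind. From $(u^a\mathsf K_a)'=-u^a\mathsf K_{a-1}$ we get

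$$\kappa_j(\rho^2/2)=C_\nu(2\nu)^ju^{\nu-j}\mathsf K_{\nu-j}(u),\qquad m_1=\frac\nu{\nu-1},\qquad m_2=\frac{\nu^2}{(\nu-1)(\nu-2)},$$

where $C_\nu$ is the normalizing constant of the kernel. We have the recurrence $u\mathsf K_{\nu-1}=2(\nu-2)\mathsf K_{\nu-2}+u\mathsf K_{\nu-3}$. Also $\mathsf K_{\nu-3}\ge\mathsf K_{\nu-2}$, because $\mathsf K_a$ increases with $|a|$. Hence

$$\theta(\rho)=\frac{u\,\mathsf K_{\nu-1}(u)}{2\nu\,\mathsf K_{\nu-2}(u)}\ge\theta(0)+\frac\rho{\sqrt{2\nu}}.$$

By (9),

$$Q\ge\frac1{\sqrt{2\nu}}\sum_sr_sk_{2,s}\rho_s\ge\frac{\sqrt{m_1}-\epsilon}{\sqrt{2\nu}}=\Gamma-O(\epsilon).$$

*All other kernels.* The function $\theta$ may be bounded, so we must rule out that (9) is carried by a tiny weight at a large distance. Put $y_s=\langle w,x_s-x_t\rangle/\theta(\rho_s)$. The terms of (9) with $\rho_s\le\delta$ sum to at most $\delta c_t\le\sqrt{m_1}/2$. Therefore

$$\sum_{\rho_s>\delta}r_sk_{1,s}y_s\ge\tfrac12\sqrt{m_1}-\epsilon.\tag{10}$$

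We next bound the second moment of the $y_s$. Let $x^\pm=x_t\pm w/\sqrt\ell$. The convex function $\log\kappa_1$ has slope $-1/\theta(\rho_s)\ge-\ell$ at $\rho_s^2/2$. Its tangent line there gives

$$k_1(x^\pm,x_s)\ge k_{1,s}\exp\big(\pm y_s/\sqrt\ell-\tfrac12\big).$$

On the other hand, Lemma 9 and $\|\psi(x^\pm)\|=\sqrt{m_1}$ give

$$\sum_sr_sk_1(x^\pm,x_s)=-p(x^\pm)\pm\ell^{-1/2}\langle\iota w,\psi(x^\pm)\rangle\le A+\gamma\le\tfrac32A.$$

Adding the two signs and using $e^a+e^{-a}\ge a^2$, we obtain

$$\sum_sr_sk_{1,s}y_s^2\le3\sqrt e\,\ell A\le5\ell A.$$

By Cauchy–Schwarz, (10) and the identity $m_1/\ell=\gamma^2$,

$$\sum_{\rho_s>\delta}r_sk_{1,s}\ge\frac{(\sqrt{m_1}/2-\epsilon)^2}{5\ell A}\ge\frac{\gamma^2}{20A}-O(\epsilon).$$

Finally, $Q=\sum_sr_sk_{1,s}\big(1-\theta(0)/\theta(\rho_s)\big)$, and $\theta$ is nondecreasing. Keeping only the terms with $\rho_s>\delta$ gives $Q\ge\Gamma-O(\epsilon)$. ∎

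## Appendix C: Proofs of the Rank Results

**Lemma 10.** Fix $\eta$, $T$ and $\varepsilon>0$. With probability tending to one, $|f(\tilde X_T)-f(X_T)|\le\varepsilon\sqrt d$ in each of the following cases:

1. $\sigma=0$ and $b=d+1$.
2. $\sigma>0$ and $b=2md$, where $m$ is a sufficiently large integer independent of $d$.

*Proof.* Fix $\zeta>0$. As in [1], we bound the optimal trace by the error of a finite difference design. Earlier data can only reduce the trace.

In case 1, forward differences with spacing tending to zero show that the infimum is zero. In case 2, use central differences with spacing $h$ and $m$ repetitions. Their mean squared error per coordinate is $e(h)+\sigma^2/(2mh^2)$, where $e(h)$ does not depend on $d$ and tends to zero with $h$. Choose $h$, and then $m$, to make this at most $\zeta^2/2$. In both cases the posterior trace is at most $\zeta^2d$ for large $d$.

Given the data, the gradient error is a centered Gaussian vector with that trace and with covariance at most $m_1\mathrm{Id}$. By Chebyshev's inequality, with probability tending to one its norm is at most $2\zeta\sqrt d$ at all $T$ iterations.

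Apply Lemma 7 with $R=\max_{t\le T}|x_t|+2$. By Lemma 2, with probability tending to one, $X_0,\dots,X_T$ lie in $B_{R-1}$. As long as $|\tilde X_t-X_t|\le1$,

$$|\tilde X_{t+1}-X_{t+1}|\le(1+\eta C)|\tilde X_t-X_t|+2\eta\zeta.$$

For small $\zeta$, induction gives $|\tilde X_t-X_t|\le2\zeta e^{C\eta T}/C\le1$ for all $t\le T$. Then $|f(\tilde X_T)-f(X_T)|\le2\zeta e^{C\eta T}\sqrt d$. The constant $C$ does not depend on $\zeta$, so a small enough $\zeta$ proves the claim. ∎

**Proof of Theorem 1.** Convergence in probability follows from Lemmas 2 and 10. By (2) and the linear independence of the $z_t$, we have $g_t\ne0$. Lemma 3 then shows that $v_T$ increases strictly and that $v_\infty\le A$. Lemma 5 gives $v_\infty\ge2\gamma+\Gamma$.

For an RBF kernel, $A=2=2\gamma$. So $v_\infty=2$ and $v_T<2\gamma$ for every $T$. By Lemma 1, the rank tends to $1$.

For any other kernel, we may assume $\varepsilon<I$. Choose $u$ with

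$$2\gamma<u<2\gamma+\min\{\Gamma,\ 1/\gamma-\gamma\},\qquad\frac{(u-2\gamma)^2}{2(1-\gamma^2)}>I-\varepsilon.\tag{11}$$

Lemma 5 provides $S$ such that $v_T>u$ whenever $\eta T\ge S$. With probability tending to one, the rank is then at most $F_d(-u\sqrt d)$. By Lemma 1, this is at most $e^{-(I-\varepsilon)d}$ for large $d$. ∎

**Proof of Corollary 1.** The moments computed in §B.4 give $1-\gamma^2=1/(\nu-1)$ and

$$1/\gamma-\gamma=\big((\nu-1)(\nu-2)\big)^{-1/2}\ge\Gamma.$$

Hence $I=\Gamma^2(\nu-1)/2=1/4$. The bound on $v_\infty$ is that of Theorem 1.

For $\nu=5/2$ we have $\gamma=\Gamma=1/\sqrt3$ and $\kappa_2(\rho^2/2)=\frac{25}3e^{-\sqrt5\rho}$. Therefore

$$A=\frac5{\sqrt3}\int_0^\infty\rho\,e^{-\sqrt5\rho/2}\,d\rho=\frac4{\sqrt3}=\gamma+\frac1\gamma.$$

At $u=A$ the exponent in Lemma 1 equals $-1$. Since $v_T<A$, the rank is at least $e^{-d}$ with probability tending to one. ∎

**Proof of Theorem 2.** The first claim follows from Lemmas 2 and 10. For the second, choose $u$ as in (11) and $T$ with $v_T>u$. Apply the first claim with accuracy $v_T-u$, and then apply Lemma 1. The number of evaluations is $2mTd=O(d)$. ∎

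**Proof of Theorem 3.** Convergence is Lemma 8. Parametrize the flow by $\dot Y=-\nabla f(Y)/\sqrt d$. Take $S$ from Lemma 5 with accuracy $\varepsilon/3$. Let $\eta=S/T\le1/L$, where the integer $T$ will be chosen independently of $d$.

By Lemma 3 and Cauchy–Schwarz, $|x_t|\le\sum_{s<T}\eta|g_s|\le\sqrt{2AS}$ for all $t\le T$. Apply Lemma 7 with $R=\sqrt{2AS}+2$, which gives a constant $C$ that does not depend on $T$. With probability tending to one, the iterates $X_0,\dots,X_T$ lie in $B_{R-1}$, and the vector field is $C$-Lipschitz and bounded by $C$ on $B_R$.

The linear interpolation of these iterates solves the flow equation up to an error of at most $C^2\eta$. By Grönwall's inequality, it stays within $C\eta e^{CS}$ of $Y$ on $[0,S]$, provided this quantity is below $1$. Choose $T$ so that this holds and $C^2\eta e^{CS}\le\varepsilon/3$. By Lemmas 2 and 5, with probability tending to one,

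$$f(Y_\infty)\le f(Y(S))\le f(X_T)+\tfrac\varepsilon3\sqrt d\le-(2\gamma+\Gamma-\varepsilon)\sqrt d.$$

Since $\varepsilon$ was arbitrary, for a non-RBF kernel we get $f(Y_\infty)\le-u\sqrt d$ with probability tending to one, for any $u$ as in (11). Lemma 1 then gives $\mathbb P(\operatorname{rank}(Y_\infty)\le e^{-(I-\varepsilon)d})\to1$. By the ergodic theorem, this probability is almost surely the volume fraction covered by the basins of the minima of rank at most $e^{-(I-\varepsilon)d}$. ∎
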